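\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\DeclareMathOperator{\sgn}{sgn}

\title{Singularity of Extreme Copulas by a Single Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the known theorem that every extreme point of the set of $n$-dimensional copulas $(n\geq 2)$ induces a measure singular with respect to Lebesgue measure. The proof multiplies a density by its mirror image and subtracts a mean from one co-ordinate. It needs only the Lebesgue decomposition and Fubini's theorem. The same device shows that a copula invariant under reflection of its first co-ordinate is extreme exactly when it is concentrated on a graph over that co-ordinate. We also include a short proof that permutation copulas are dense, and an application to copula densities under an upper bound.
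\end{abstract}

\section{Introduction}

When the marginals of a random vector are fixed, optimizing an expectation over its possible dependence structures is a linear problem over the convex set of copulas; see, e.g.\ [3]. This leads one to ask what the extreme points of that set look like. The main necessary condition in the paper of Ghosh and Bhandari [4, Theorem 5.2] is that, in every dimension $n\geq2$, an extreme copula induces a singular measure. For $n=2$ this was conjectured by Phelps and proved by Lindenstrauss [6], who also characterized extremality by an $L^1$ approximation property, as did Douglas [2]. In [1] the statement for general $n$ is attributed to Shortt [9]. Our purpose is to give a simpler proof of this theorem, for all $n\geq2$ and with no further assumption on the copula.

One has to perturb the absolutely continuous part of a copula without moving its marginals. In [4] this takes three steps. Lusin's theorem and a covering by grid cubes give a cube on most of which the density is positive. Four translated pieces of that cube are intersected to get many rectangles with positive density at all four corners. Mass is then added and removed at alternate corners. The shortest earlier argument known to us is that of Korman and McCann [5, Lemma 3.1 and Proposition 3.2], written for a transport problem with capacity constraints. It has the same three steps, with the Lebesgue density theorem supplying the first. (Our comparison is with these two proofs; we have not had access to the texts of [6] and [9].)

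The proof given here, in Lemma 5.1 and Theorem 5.2, needs neither the cube nor the rectangles. Two marginals of the perturbation have to vanish. One vanishes because the perturbation is odd under a reflection, and the other because a mean has been subtracted. So it suffices that the density overlaps one of its mirror images, which follows from the identity $\int u*u=(\int u)^2$. The strategy of perturbing by a function with zero marginals is that of [4] and [5], and reflections appear in [5, Section 4] for problems that are symmetric from the outset. The convolution identity is familiar from proofs of Steinhaus's theorem. What we contribute is the combination in formula (2), which we have not met elsewhere.

This proof does not depend on Sections 4, 6 or 7. Those sections recall a sufficient condition, shorten the proof of the approximation theorem of [4], and apply Lemma 5.1 to the problem of [5].

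\section{Preliminaries}

Throughout, $n\geq 2$.

\begin{defn}
Let $P$ be a Borel probability on $[0,1]^n$ under which every co-ordinate is uniform on $[0,1]$. Its distribution function $C$ is called a \emph{copula}, and $P$ is the probability \emph{induced} by $C$. A copula is \emph{extreme} if it is not the midpoint of two distinct copulas.
\end{defn}

The correspondence between $C$ and $P$ is one-to-one and affine, so extremality can be checked on $P$. By the Lebesgue decomposition theorem,
\[
P=p\,\lambda^n+\mu ,
\]
where $\lambda^n$ is Lebesgue measure, $p\geq0$ is an integrable Borel function, and $\mu$ is a non-negative measure singular with respect to $\lambda^n$. The probability $P$ is singular if and only if $p=0$ almost everywhere.

\section{Notations}

We write a point of $\mathbb{R}^n$ as $(x,y)$, with $x\in\mathbb{R}$ and $y=(y_1,\ldots,y_{n-1})\in\mathbb{R}^{n-1}$. Functions on $[0,1]^n$ are extended by zero, and integrals without limits are over the whole space. The measure with density $h$ with respect to a measure $\nu$ is written $h\nu$. The graph of a Borel function $\varphi:[0,1]\to[0,1]^{n-1}$ is written $\mathcal{G}_\varphi$. A copula is \emph{concentrated} on a set if its induced probability gives that set mass one.

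\section{Sufficient Conditions}

We recall the basic source of extreme copulas; see [4, Section 4].

\begin{thm}
A copula concentrated on the graph of a Borel function $\varphi:[0,1]\to[0,1]^{n-1}$ is extreme.
\end{thm}

\begin{proof}
Such a copula is the distribution function of $(X,\varphi(X))$ with $X$ uniform, so it is the only copula concentrated on $\mathcal{G}_\varphi$. If it is the midpoint of two copulas, both are concentrated on $\mathcal{G}_\varphi$, and hence they coincide.
\end{proof}

\begin{exmp}[Permutation copula of order $N$]
Let $\sigma_1,\ldots,\sigma_n$ be permutations of $\{0,\ldots,N-1\}$. Spread mass $1/N$ uniformly on the main diagonal of each of the cubes
\[
Q_i=\prod_{k=1}^n\left[\frac{\sigma_k(i)}{N},\frac{\sigma_k(i)+1}{N}\right),\qquad i=0,\ldots,N-1 .
\]
Every co-ordinate is then uniform, and the others are piecewise linear functions of the first. So we get an extreme copula. Renumbering the cubes makes $\sigma_1$ the identity, as in [4].
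\end{exmp}

\section{Necessary Conditions}

We now prove the singularity theorem. The following lemma provides the perturbation.

\begin{lem}
Let $f:[0,1]^n\to[0,1]$ be Borel and not almost everywhere zero. Then there is a Borel function $h$, not almost everywhere zero, such that
\begin{equation}
|h|\leq f,\qquad \int h(x,y)\,dy=0\ \text{ for all }x,\qquad \int h(x,y)\,dx=0\ \text{ for all }y .
\end{equation}
\end{lem}

\begin{proof}
Integrating first in $a\in\mathbb{R}$, we have
\[
\iiint f(x,y)\,f(a-x,y)\,da\,dx\,dy=\int\left(\int f(x,y)\,dx\right)^{2}dy>0 .
\]
So we can fix $a$ such that $g(x,y)=f(x,y)f(a-x,y)$ is not almost everywhere zero. With the convention $0/0=0$, define the Borel functions
\begin{equation}
m(x)=\frac{\int y_1\,g(x,y)\,dy}{\int g(x,y)\,dy},\qquad\quad
h(x,y)=\sgn(2x-a)\,\bigl(y_1-m(x)\bigr)\,g(x,y).
\end{equation}
Where $g\neq0$, both $y_1$ and $m(x)$ lie in $[0,1]$, so $|h|\leq g\leq f$. The definition of $m$ gives $\int h\,dy=0$. The reflection $x\mapsto a-x$ preserves $g$, hence also $m$, and so it changes the sign of $h$. This gives $\int h\,dx=0$. Finally, $h\neq0$ wherever $g\neq 0$, except on the sets $\{x=a/2\}$ and $\{y_1=m(x)\}$, which are null by Fubini's theorem.
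\end{proof}

\begin{thm}
For every $n\geq2$, an extreme $n$-dimensional copula induces a probability that is singular with respect to $\lambda^n$.
\end{thm}

\begin{proof}
Suppose a copula induces a probability $P=p\,\lambda^n+\mu$ that is not singular. Take $h$ from Lemma 5.1 with $f=\min\{p,1\}$. By (1), the measures $(p\pm h)\lambda^n+\mu$ on $[0,1]^n$ are non-negative and have the same $x$-marginal and the same $y$-marginal as $P$. Hence they are probabilities under which all $n$ co-ordinates are uniform. They are distinct and their midpoint is $P$, so the copula is not extreme.
\end{proof}

The converse fails, since the midpoint of two distinct permutation copulas is singular. For copulas that are already mirror symmetric, however, formula (2) closes the gap between necessary and sufficient conditions.

\begin{thm}
Let $C$ be a copula whose induced probability $P$ is invariant under $(x,y)\mapsto(1-x,y)$. Then $C$ is extreme if and only if it is concentrated on the graph of a Borel function $\varphi:[0,1]\to[0,1]^{n-1}$.
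\end{thm}

\begin{proof}
One direction is Theorem 4.1. For the other, let $C$ be extreme, let $(X,Y)\sim P$, and take a Borel version $\varphi(x)\in[0,1]^{n-1}$ of $\mathbb{E}(Y\mid X=x)$. By symmetry $\varphi(1-x)$ is also a version. Averaging the two, we may assume $\varphi(1-x)=\varphi(x)$.

Fix $j$ and put $w(x,y)=\sgn(2x-1)\,(y_j-\varphi_j(x))$, so that $|w|\leq1$ on $[0,1]^n$. The $x$-marginal of $wP$ vanishes by the choice of $\varphi$. Its $y$-marginal vanishes because the reflection preserves $P$ and changes the sign of $w$. Thus $(1\pm w)P$ are induced by copulas with midpoint $C$, which forces $w=0$ $P$-almost surely. Since $X\neq\frac12$ almost surely and $j$ was arbitrary, $Y=\varphi(X)$ almost surely.
\end{proof}

\section{A dense set of extreme copulas}

Although they are singular, permutation copulas approximate every copula uniformly [4, Theorem 6.1]. For earlier results of this kind see [7] and [8]. We keep the grid construction of [4], but round the masses of the cells down. This avoids the need for a rational array with exactly the right marginals.

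\begin{thm}
For every $n$-dimensional copula $C$ and every integer $r\geq1$, there is a permutation copula $C'$ of order $N=r^{n+1}$ with $\sup|C-C'|\leq (n+1)/r$.
\end{thm}

\begin{proof}
Let $P$ be induced by $C$, and cut $[0,1)^n$ into $r^n$ half-open cubic cells of side $1/r$. Give $\lfloor NP(S)\rfloor$ of the labels $0,\ldots,N-1$ to each cell $S$, using no label twice.

Fix a co-ordinate $k$. The cells whose $k$th side is a given interval $J$ have total mass $1/r$. So they hold at most $N/r$ labels, which is the number of intervals $[l/N,(l+1)/N)$ contained in $J$. Send these labels injectively to the indices $l$ of those intervals. Do this for every $J$, and extend the resulting injection to a permutation $\sigma_k$ of $\{0,\ldots,N-1\}$.

Let $C'$ be the permutation copula given by $\sigma_1,\ldots,\sigma_n$, with induced probability $P'$. If $i$ is a label of $S$ then $Q_i\subseteq S$, so $P'(S)\geq P(S)-1/N$. Hence $P'(U)\geq P(U)-1/r$ for every union $U$ of cells, and passing to complements gives $|P'(U)-P(U)|\leq1/r$. Hyperplanes perpendicular to an axis carry no mass, so $|C-C'|\leq 1/r$ at all grid points.

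Any $t\in[0,1]^n$ lies between the lowest vertex $s$ and the highest vertex $u$ of some cell. As the marginals are uniform, $C(u)-C(s)\leq n/r$. Therefore
\[
C'(t)-C(t)\leq C'(u)-C(s)\leq\frac1r+\frac nr ,
\]
and the same holds with $C$ and $C'$ interchanged.
\end{proof}

\section{Application}

Lemma 5.1 also gives the copula case of the description of extreme points in [5, Proposition 3.2]. Fix a Borel function $\bar p:[0,1]^n\to[0,\infty)$. Let $\mathcal{K}$ be the convex set of densities $p$ of absolutely continuous copulas with $0\leq p\leq\bar p$, where functions equal almost everywhere are identified.

If $p\in\mathcal{K}$ and $0<p<\bar p$ on a set of positive measure, the lemma applied to $f=\min\{1,\,p,\,\bar p-p\}$ yields two distinct elements $p\pm h$ of $\mathcal{K}$. So an extreme point of $\mathcal{K}$ equals $0$ or $\bar p$ at almost every point. A unique maximizer of a linear functional is an extreme point. Hence, if the expectation of a bounded Borel function has a unique maximizer over $\mathcal{K}$, that maximizer is of the form $\bar p\,1_W$ for a Borel set $W$.

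\section{References}

\begin{description}
\item[{[1]}] \textsc{B. C\^ot\'e, R. Wang}: The upper copula capacity. arXiv:2611.25237, 2026.
\item[{[2]}] \textsc{R. G. Douglas}: On extremal measures and subspace density. Michigan Math. J. 11, 1964.
\item[{[3]}] \textsc{F. Durante, C. Sempi}: Principles of Copula Theory. CRC Press, 2015.
\item[{[4]}] \textsc{P. P. Ghosh, S. K. Bhandari}: Characterization of extreme copulas. arXiv:1709.02472, 2017.
\item[{[5]}] \textsc{J. Korman, R. J. McCann}: Insights into capacity constrained optimal transport. arXiv:1304.6456, 2013.
\item[{[6]}] \textsc{J. Lindenstrauss}: A remark on extreme doubly stochastic measures. Amer. Math. Monthly 72, 379--382, 1965.
\item[{[7]}] \textsc{P. Mikusi\'nski, H. Sherwood, M. D. Taylor}: Shuffles of Min. Stochastica 13, 61--74, 1992.
\item[{[8]}] \textsc{P. Mikusi\'nski, M. D. Taylor}: Some approximations of $n$-copulas. Metrika 72, 385--414, 2010.
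\item[{[9]}] \textsc{R. M. Shortt}: The singularity of extremal measures. Real Anal. Exchange 12, 205--215, 1986.
\end{description}

\end{document}
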